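# The False Alarm Law of the Jump Spike Pressure Index

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Jump Spike Pressure Index* (JSPI) of Chauhan and Xu flags a price when its residual from a rolling median is large relative to the rolling median of neighboring absolute residuals. We ask how often this happens when there is no jump. For a Gaussian diffusion observed with noise, we determine the false alarm exponent up to constant factors, simultaneously in the threshold, window radius, noise level and regularizer. As the threshold grows, the tail passes through up to four regimes: exponential, Gaussian, polynomial and, without regularization, constant. In the last two we also obtain the leading constant of the exponent. The upper bound is uniform in the sizes of any sparse jumps. Hence, on a diffusive price, an arbitrarily large permanent jump is flagged with probability at most a constant times a fixed power of the false alarm rate. We also find the shortest usable window and the smallest detectable transient spike. The main tools are two small-ball inequalities for running median residuals.

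## 1 Introduction

High-frequency prices are routinely screened by comparing each observation with a rolling median. Such rules are used to clean quotes (Barndorff-Nielsen et al., 2009). Chauhan & Xu use one to extract a signal: they sum the flagged residuals into an index, JSPI, which tilts the output of a fixed predictor. Their threshold is expressed in Gaussian standard deviations, which suggests that a threshold $\tau$ gives false alarms at a rate near $e^{-\tau^2/2}$.

Their construction has a feature that undermines this reading. The classical Hampel filter measures all deviations in a window from a single median. JSPI measures each deviation from *that observation's own* rolling median. A median filter reproduces monotone sequences exactly (Gallagher & Wise, 1981), so a chance trend shrinks this scale estimate and can make it zero. We therefore ask: **what is the probability that the JSPI mask fires on a path without jumps, and how much can a real jump increase it?**

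The closest result is Theorem 2 of Chauhan & Xu. It gives consistent mask recovery for growing windows, assuming that the threshold separates the oracle residuals of jumps from those of non-jumps. It gives no error probability, and their Remark 2 leaves the need for growing windows open. For independent samples, Davies & Gather (1993) calibrate the Hampel identifier, and Serfling & Mazumder (2009) prove an exponential inequality for the ordinary median absolute deviation (MAD). Pearson et al. (2016) study sequences on which the Hampel scale implodes to zero. That requires ties, whereas the JSPI scale implodes for continuous data. Arias-Castro & Donoho (2009) analyze the risk of median filtering near edges in white noise. The jump tests of Lee & Mykland (2008) and Bibinger et al. (2024) have an extreme value theory, but use returns or block minima. We know of no earlier tail bounds for the present statistic.

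Theorem 1 gives matching upper and lower bounds on the false alarm exponent in finite samples. For a noiseless diffusion, window radius $r$ and no regularizer, the probability is $\exp(-\Theta(\min\{\tau,r\}))$. Theorem 2 sharpens the estimate at large thresholds and gives the implosion probability, which is $r^{-r}e^{O(r)}$ for independent data. Theorem 3 extends the upper bound to jumps of unrestricted size. Corollaries 1–3 describe what the mask can detect. In particular, on a noiseless diffusion its best scale-free tuning at level $\alpha$ needs spikes larger than necessary by a factor of order $\log(1/\alpha)$.

## 2 Problem Setup

### 2.1 Observation Model

We consider one price channel of a discretely observed jump-diffusion with microstructure noise:

$$X_i=J_i+Y_i,\qquad Y_i=\sigma W_i+\omega\xi_i,\qquad W_0=0,\quad W_i-W_{i-1}=\eta_i,\qquad i\in\mathbb Z .$$

Here $\sigma,\omega\ge0$ are not both zero, and $J$ is a deterministic sequence. A permanent jump is a step in $J$. A transient spike is $J_i=a\mathbf 1\{i=0\}$.

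**Assumption 1 (Comparable local variances).** *The variables $\eta_i,\xi_i$ are independent centered Gaussians with variances in $[\lambda,1]$, for a fixed $\lambda\in(0,1]$.*

By conditioning, the results also cover random jumps and variances that are independent of the driving Gaussians. The model is a Gaussian, driftless case of the price-level model in Section 2 of Chauhan & Xu. Taking $\sigma=0$ gives independent noise around a constant baseline, the basic case of their consistency analysis.

### 2.2 Notation

Index intervals consist of integers, and $\mathcal N(i)=[i-r,i+r]$ for an integer radius $r\ge1$. We write

$$v=\omega^2+r\sigma^2,\qquad \theta=\omega^2/v,\qquad q=\omega^2/\sigma^2\in[0,\infty].$$

Thus $v$ is the variance scale of a window and $\theta$ is the share due to noise. The number of jumps in the central window is

$$k=\#\{i:-r<i\le r,\ J_i\ne J_{i-1}\}.$$

Positive constants $c,C$ depend only on $\lambda$ and may change between occurrences. The symbol $\asymp$ denotes equality up to such constants.

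## 3 The JSPI Mask

We use equal radii for the baseline and the scale, as in the theory of Chauhan & Xu, and examine an interior index, labeled $0$.

**Step 1: Residuals and scale.** Set

$$B_i=\operatorname{median}\{X_j:j\in\mathcal N(i)\},\qquad R_i=X_i-B_i,\qquad M=\operatorname{median}\{|R_i|:i\in\mathcal N(0)\}.$$

**Step 2: Thresholding.** Let $\kappa=1.4826$. Given a threshold $\tau\ge1$ and a regularizer $\varepsilon\ge0$, index $0$ is *flagged* when

$$|R_0|>\tau(\kappa M+\varepsilon).$$

JSPI is the sum of the flagged residuals over times and price channels. The mask is scale-free when $\varepsilon=0$. The *false alarm probability* $p$ is the probability of a flag when $J\equiv0$.

## 4 Theoretical Results

Assumption 1 is in force throughout. All proofs are in Appendix A.

### 4.1 The false alarm probability

**Theorem 1 (False alarm law).** *Let $t=\min\{\tau,r\}$ and*

$$\Phi=t+r\log\Big(1+\frac{\theta t^2}{r}\Big)+\frac{\tau^2\varepsilon^2}{v}.$$

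*For all $r,\tau,\varepsilon,\sigma,\omega$,*

$$e^{-C\Phi}\le p\le Ce^{-c\Phi}.$$

For $\varepsilon=0$ and $2\le q\le r$, the four regimes are as follows.

| Threshold | Order of $\Phi$ | Tail in $\tau$ |
|---|---|---|
| $1\le\tau\le r/q$ | $\tau$ | exponential |
| $r/q\le\tau\le r/\sqrt q$ | $q\tau^2/r$ | Gaussian, with inflated variance |
| $r/\sqrt q\le\tau\le r$ | $r\log(1+q\tau^2/r^2)$ | polynomial |
| $\tau\ge r$ | $r\log q$ | constant |

The regularizer removes the final plateau, but only by acting as an absolute threshold $\tau\varepsilon$ in price units.

For a finer statement, define

$$\delta(s)=\min\Big\{1,\ \frac{s+\sigma}{\omega}+\frac1r\Big\},\qquad s_*=\frac{\sqrt{rv}}{\tau},$$

with $\delta\equiv1$ if $\omega=0$.

**Theorem 2 (Polynomial tail and implosion).** *If $J\equiv0$ and $\varepsilon=0$, then*

$$p^{1/r}\asymp\delta(s_*),\qquad \mathbb P(M=0)^{1/r}\asymp\delta(0).$$

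Thus $-\log p=r\log(1/\delta(s_*))+O(r)$, which identifies the leading constant whenever $\delta(s_*)\to0$. No threshold brings $p$ below $(c\delta(0))^r$. The event $\{M=0\}$ depends only on ranks, so its probability is $r^{-r}e^{O(r)}$ for *every* continuous i.i.d. sequence.

### 4.2 Jumps of arbitrary size

Let $R_0^J=J_0-\operatorname{median}\{J_j:j\in\mathcal N(0)\}$ be the residual of the jump component alone.

**Theorem 3 (Uniform self-normalized bound).** *For every $J$ with $k\le\sqrt r$,*

$$\mathbb P\big(|R_0-R_0^J|>\tau(\kappa M+\varepsilon)\big)\le C^{k+1}r^{\theta}e^{-c\Phi}.$$

**Corollary 1 (Permanent jumps are rarely flagged).** *If the $k\le\sqrt r$ jumps in the central window have the same sign, then, whatever their sizes and positions,*

$$\mathbb P(0\text{ is flagged})\le C^{k+1}r^\theta p^{\,c}.$$

When $\omega^2\log r\le r\sigma^2$, we have $r^\theta\le e$. In that range, making false alarms rare also makes a flag at an isolated permanent jump rare.

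**Remark 1 (The factor $r^\theta$).** This factor cannot be dropped. Take $\sigma=0$, unit variances and an upward step at $0$ whose size tends to infinity. Then $R_0=\omega(\xi_0-\min_{0\le j\le r}\xi_j)$, which diverges as $r\to\infty$. Meanwhile $M$ stays bounded in probability, because for $|i|\ge r/4$ the median $B_i$ is a central quantile of the observations on its own side. Every fixed threshold is therefore eventually exceeded. This is an extreme form of the edge bias studied by Arias-Castro & Donoho (2009).

### 4.3 Window length and detectable spikes

Let $\varepsilon=0$, let $\alpha$ be below a sufficiently small constant, and put $L=\log(1/\alpha)$.

**Corollary 2 (Shortest window).** *The least radius for which some threshold gives $p\le\alpha$ satisfies*

$$r_{\min}\asymp\frac{L}{\log(2+\min\{q,L\})}.$$

**Corollary 3 (Smallest detectable spike).** *Let $u^2=\sigma^2+\omega^2$ and*

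$$a_*=\sqrt L\,\frac{\omega^2+L\sigma^2}{u}.$$

*(i) Some pair $(r,\tau)$ with $r\asymp L$ has $p\le\alpha$ and flags any spike with $|a|\ge Ca_*$ with probability at least $0.9$.*

*(ii) Every pair $(r,\tau)$ with $p\le\alpha$ flags a spike with $|a|\le ca_*$ with probability at most $0.1$.*

For comparison, thresholding $X_0-X_{-1}$ at a known scale detects spikes of order $u\sqrt L$. Relative to that rule, the mask loses a factor of order $1+L\sigma^2/u^2$.

**Remark 2 (Whole records).** Flags more than $4r$ apart are independent. Among $n$ interior indices, the probability of some false alarm therefore lies between $1-(1-e^{-C\Phi})^{\lfloor n/(4r+1)\rfloor}$ and $Cne^{-c\Phi}$. For $r\le\sqrt n$, the relevant level has $L\asymp\log n$. A scale-free mask thus needs a growing window. The minimal radius has order $\log n$ for a noiseless diffusion and $\log n/\log\log n$ for pure noise.

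## 5 Conclusion and Future Directions

One explicit exponent describes the false alarms of the JSPI mask at all thresholds, radii and noise levels. On diffusive prices, a conservatively tuned mask responds to large reversals and mostly misses isolated permanent jumps. These findings concern the interpretation and tuning of the index, and do not assess its reported forecasting gains.

Our constants are not numerical, since one step uses compactness, and the leading constants in the exponential and Gaussian regimes remain open. Leverage effects, heavy-tailed noise, tick rounding and boundary windows are also outside the present analysis.

## References

E. Arias-Castro and D. L. Donoho. Does median filtering truly preserve edges better than linear filtering? *Annals of Statistics*, 37(3):1172–1206, 2009.

J. T. Astola and T. G. Campbell. On computation of the running median. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 37(4):572–574, 1989.

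O. E. Barndorff-Nielsen, P. R. Hansen, A. Lunde, and N. Shephard. Realized kernels in practice: trades and quotes. *Econometrics Journal*, 12(3), 2009.

M. Bibinger, N. Hautsch, and A. Ristig. Jump detection in high-frequency order prices. arXiv:2403.00819, 2024.

J. Chauhan and F. Xu. A theoretical jump spike pressure framework for high-frequency prediction calibration. Preprint.

L. Davies and U. Gather. The identification of multiple outliers. *Journal of the American Statistical Association*, 88, 1993.

N. C. Gallagher and G. L. Wise. A theoretical analysis of the properties of median filters. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 29(6), 1981.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

S. S. Lee and P. A. Mykland. Jumps in financial markets: a new nonparametric test and jump dynamics. *Review of Financial Studies*, 21(6), 2008.

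R. K. Pearson, Y. Neuvo, J. Astola, and M. Gabbouj. Generalized Hampel filters. *EURASIP Journal on Advances in Signal Processing*, 2016:87, 2016.

R. Serfling and S. Mazumder. Exponential probability inequality and convergence results for the median absolute deviation and its modifications. *Statistics & Probability Letters*, 79, 2009.

## A Detailed Theoretical Results

### A.1 Supporting lemmas

The first lemma limits how fast a running median moves through the data. Its one-step case is familiar from median updating algorithms (see Astola & Campbell, 1989).

**Lemma 1 (Speed of a running median).** *For $i<j$, fewer than $j-i$ indices $\ell\in\mathcal N(i)\cap\mathcal N(j)$ have $X_\ell$ strictly between $B_i$ and $B_j$.*

*Proof.* By a sign change, assume $B_i<B_j$. At least $r+1$ indices in $\mathcal N(i)$ have $X_\ell\le B_i$, and at least $r+1-(j-i)$ of them lie in $\mathcal N(j)$. At most $r$ indices in $\mathcal N(j)$ have $X_\ell<B_j$. Subtracting gives the claim. □

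**Lemma 2 (Residual tails).** *For every $J$ and $x\ge0$,*

$$\mathbb P(|R_0-R_0^J|>x)\le10\,r^\theta e^{-x^2/(32v)}.$$

*If $J\equiv0$, the factor $r^\theta$ can be omitted.*

*Proof.* The median is 1-Lipschitz in the sup norm, so

$$|R_0-R_0^J|\le\sigma\max_{|j|\le r}|W_j|+2\omega\max_{|j|\le r}|\xi_j|.$$

By the exponential maximal inequality, the first term exceeds $x/2$ with probability at most $4e^{-x^2/(8v)}$. If $\omega>0$, the second does so with probability at most

$$\min\{1,6re^{-x^2/(32\omega^2)}\}\le(6r)^\theta e^{-x^2/(32v)},$$

where we used $\min\{1,y\}\le y^\theta$.

If $J\equiv0$, then $|B_0|>x/2$ forces more than half of the $|Y_j|$, $|j|\le r$, to exceed $x/2$. Markov's inequality bounds the probability of this by $4e^{-x^2/(8v)}$. Add the tail probability of $|Y_0|$. □

**Lemma 3 (Typical windows).** *Suppose $J_j=0$ for $j\ne0$. There is an event of probability at least $0.96$, independent of $\xi_0$, on which $|B_0|\le20\sqrt v$ and $M\le40\sqrt v$.*

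*Proof.* Take the event that fewer than $r/2$ indices $0<|j|\le2r$ have $|Y_j|>20\sqrt v$. Since $\operatorname{Var}Y_j\le2v$, the inequalities of Chebyshev and Markov bound its failure probability by $16/20^2$. On this event, at most $r$ indices of $[-2r,2r]$, counting $0$, have $|X_j|>20\sqrt v$. Hence $|B_i|\le20\sqrt v$ throughout $\mathcal N(0)$, and at least $r+1$ residuals there have absolute value at most $40\sqrt v$. □

### A.2 Small-ball inequalities for the scale

**Proposition 1 (Diffusive bound).** *There is $c_0>0$, depending only on $\lambda$, such that for every $J$ and every integer $h\ge1$,*

$$\mathbb P\big(M\le c_0\sqrt{\sigma^2h+\omega^2}\big)\le C^{k+1}e^{-cr/h}.$$

*Proof.* Rescale so that $\sigma^2h+\omega^2=1$. For an integer $K\ge1$ chosen below, put $Q=(K+2)h$ and $c_0=1/K$. Say that $y$ *separates* $a$ and $b$ if

$$\min\{a,b\}+1/K<y<\max\{a,b\}-1/K.$$

Call $i$ *good* if each of the three pairs from $Y_i,Y_{i+h},Y_{i+2h}$ is separated by at least $2h$ of the values $Y_\ell$, $i+2h<\ell\le i+Q$.

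**Step 1: A single $K$ makes every index good with probability at least $23/24$.** Fix $d\in[1,h]$ and sample $Y-\sigma W_i$ at the times

$$i,\quad i+h,\quad i+2h,\quad i+2h+d,\quad i+3h+d,\quad\dots$$

The resulting sequence has the law of

$$\zeta_m=\beta_1Z(T_m)+\beta_2b_mG_m,\qquad m\ge0.$$

Here $Z$ is a Brownian motion and the $G_m$ are independent standard Gaussians, independent of $Z$. The parameters satisfy $\beta_1,\beta_2\ge0$, $\beta_1^2+\beta_2^2=1$ and $b_m\in[\sqrt\lambda,1]$. Also $T_0=0$, and all gaps $T_{m+1}-T_m$ lie in $[\lambda,1]$, except the third, which lies in $[0,1]$. This parameter space is compact and metrizable in the product topology.

Let $E_K$ be the event that each pair from $\zeta_0,\zeta_1,\zeta_2$ is separated by at least four of $\zeta_3,\dots,\zeta_{K+2}$. For each parameter value, $\zeta_0,\zeta_1,\zeta_2$ are almost surely distinct. The sequence also almost surely visits every open interval infinitely often. For $\beta_1=0$ this follows from independence. For $\beta_1>0$, recurrence and the strong Markov property show that $\beta_1Z$ spends arbitrarily late unit time intervals inside the middle half of a given interval. Each contains a sampling time, and the independent noise is small enough at infinitely many of these times.

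Hence $\mathbb P(E_K)\uparrow1$ pointwise in the parameters. The event $E_K$ is defined by strict inequalities in finitely many coordinates, so its probability is lower semicontinuous by Fatou's lemma. The open sets $\{\mathbb P(E_K)>47/48\}$ increase and cover a compact space, so one of them is the whole space. Fix that $K$.

By Markov's inequality, with probability at least $23/24$ the event $E_K$ holds for at least half of the $h$ values of $d$. Different values of $d$ supply different separating indices, so $i$ is then good.

**Step 2: A small scale requires many bad indices.** We may assume $r\ge6(k+1)Q$, since otherwise the claim is trivial for large $C$.

Suppose that $i$ is good and $J$ is constant on $[i,i+Q]$. Then at most one of $|R_i|,|R_{i+h}|,|R_{i+2h}|$ is at most $1/K$. Otherwise $2h$ observations common to two windows would lie strictly between their medians, at a lag of at most $2h$, contrary to Lemma 1.

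Let $N$ count the bad indices in $\mathcal N(0)$. The preceding conclusion applies to all but $N+(k+1)Q$ indices of $\mathcal N(0)$. Put $\chi_j=\mathbf 1\{j\in\mathcal N(0),\,|R_j|\le1/K\}$. If $M\le1/K$, then

$$3(r+1)-3h\le\sum_{i\in\mathcal N(0)}(\chi_i+\chi_{i+h}+\chi_{i+2h})\le2r+1+2N+2(k+1)Q.$$

Since $3h\le Q$, this gives $N\ge r/4\ge(2r+1)/12$.

**Step 3: Concentration.** We use Hoeffding's (1963) argument for finitely dependent variables. Split $\mathcal N(0)$ into residue classes modulo $Q+1$. Each class has at least $r/Q$ members, whose goodness events are independent. The ratio $N/(2r+1)$ is a convex combination of the class averages. By Jensen's inequality and Hoeffding's lemma, for $z\ge0$,

$$\mathbb E\exp\Big(z\Big(\frac N{2r+1}-\frac1{24}\Big)\Big)\le e^{z^2Q/(8r)}.$$

Therefore $\mathbb P(N\ge(2r+1)/12)\le e^{-r/(288Q)}$. □

**Proposition 2 (Counting bound).** *If $\omega>0$, then for every $J$ and $s\ge0$,*

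$$\mathbb P(M\le s)\le(Cd)^r,\qquad d=\frac{s+\sigma}{\omega}+\frac{k+1}r.$$

*Proof.* Rescale so that $\omega=1$, and assume $d\le1$. Almost surely there are no ties. If $M\le s$, then $|R_i|\le d$ on some set $F\subset\mathcal N(0)$ of size $r+1$. There are at most $2^{2r+1}$ such sets. Fix one, put $F_1=F\cap[-r,0]$ and $F_2=F\cap[1,r]$, and discretize by $z_i=\lfloor X_i/d\rfloor$.

**Step 1: Only exponentially many orderings are possible.** We show that, given the multisets $\{z_i:i\in F_1\}$ and $\{z_i:i\in F_2\}$, at most $C^r$ vectors $(z_i)_{i\in F}$ are compatible with $|R_i|\le d$ on $F$.

Let $x_1<x_2<\cdots$ be the values of $X$ on $F_1$. The first multiset determines every $\lfloor x_j/d\rfloor$. For $i\in[-r,0]$, put

$$\rho_i=\#\{j\in F_1:X_j\le B_i\}.$$

All these windows contain $F_1$, so Lemma 1 gives $|\rho_{i+1}-\rho_i|\le1$. There are thus at most $(r+2)3^r$ sequences $\rho$. For $i\in F_1$, either $X_i\le x_{\rho_i}\le B_i$ or $B_i<x_{\rho_i+1}\le X_i$. So $X_i$ is within $d$ of $x_{\rho_i}$ or $x_{\rho_i+1}$, which leaves at most six values for $z_i$. The same argument applies to $F_2$.

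**Step 2: Summation over multisets.** Condition on $W$. Put $m_j=J_j+\sigma W_j$ and

$$g(z)=\max_{|j|\le r}e^{-|zd-m_j|}\le1,\qquad z\in\mathbb Z.$$

The noise densities are at most $Ce^{-|y|}$. So the $z_i$ are conditionally independent with $\mathbb P(z_i=z\mid W)\le Cd\,g(z)$.

The points $m_j$ are covered by $k+1$ real intervals of total length at most $\sigma\Gamma$, where $\Gamma=\sum_{-r<j\le r}|\eta_j|$. For an interval $I$ of length $\ell$, comparison with an integral gives $\sum_ze^{-\operatorname{dist}(zd,I)}\le(\ell+3)/d$. Hence

$$\sum_zg(z)\le\frac{3(k+1)+\sigma\Gamma}{d}\le3r+\Gamma.$$

Summing over all multisets $\mathcal A$ of a given size $n$, with products taken with multiplicity,

$$\sum_{\mathcal A}\prod_{z\in\mathcal A}g(z)\le2^n\prod_z\big(1-g(z)/2\big)^{-1}\le2^ne^{3r+\Gamma}.$$

Combining the two steps and summing over $F$ gives

$$\mathbb P(M\le s)\le C^rd^{\,r+1}\,\mathbb Ee^{2\Gamma}.$$

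Finally, $\mathbb Ee^{2\Gamma}\le C^r$ by independence. □

### A.3 Upper bounds

*Proof of Theorem 3 and the upper bound in Theorem 1.* Let $P$ be the probability in Theorem 3. Put $\Lambda=C^{k+1}r^\theta$ in general, and $\Lambda=C$ when $J\equiv0$. By Lemma 2, for every $s\ge0$,

$$P\le\mathbb P(M\le s)+\Lambda e^{-c\tau^2s^2/v}.\tag{1}$$

It suffices to prove $P\le C\Lambda e^{-c\phi}$ for each of the three summands $\phi$ of $\Phi$. For $\phi=\tau^2\varepsilon^2/v$, this is immediate from Lemma 2.

For $\phi=t$, take $h=\lceil r/\tau\rceil$ and $s=c_0\sqrt{\sigma^2h+\omega^2}$. Then $r/h\ge t/2$ and $s^2\ge c_0^2v/\tau$. Apply Proposition 1 in (1).

For the remaining summand, assume $\omega>0$ and put $y=\theta t^2/r$. Proposition 1 with $h=1$, and (1) with $s=c_0\omega$, give

$$P\le C\Lambda e^{-cr\min\{1,y\}}.$$

This suffices when $y$ is below any fixed constant.

For large $y$, take $s=\omega y^{-1/4}$. Since $y\le\theta r\le\min\{q,r\}$ and $k\le\sqrt r$, the quantity $d$ in Proposition 2 is at most $4y^{-1/4}$. Hence $\mathbb P(M\le s)\le(1+y)^{-r/8}$. Also $\tau^2s^2/v\ge r\sqrt y\ge r\log(1+y)$, so (1) completes the proof. □

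*Proof of the upper bounds in Theorem 2.* Proposition 2 gives $\mathbb P(M\le s)\le(C\delta(s))^r$, which is trivial if $\omega=0$. Taking $s=0$ bounds the implosion probability.

The pair $(M,R_0)$ is a positively homogeneous function of the vector $G$ of the $8r+1$ standardized Gaussians that generate $Y$ on $[-2r,2r]$. By Cauchy–Schwarz, $|R_0|\le2\sqrt v\,\|G\|$. At a point $g$, the density of $G$ is $2^{8r+1}e^{-3\|g\|^2/8}$ times that of $2G$. Consequently,

$$\mathbb P(M\le s,\ |R_0|>x)\le2^{8r+1}e^{-3x^2/(32v)}\,\mathbb P(2M\le s).$$

Split the flag event according to whether $M\le s_*$ or $2^js_*<M\le2^{j+1}s_*$ for some $j\ge0$. In the latter case $|R_0|>2^j\sqrt{rv}$. Since $\delta(2^js_*)\le2^j\delta(s_*)$,

$$p\le(C\delta(s_*))^r\Big(1+\sum_{j\ge0}\big(2^je^{-3\cdot4^j/32}\big)^r\Big).$$

The last factor is at most $C^r$. □

### A.4 Lower bounds

We construct paths with many small residuals and one large one. For $r\ge40$, put $w=\lfloor r/40\rfloor\ge r/80$ and define a ramp with a bump,

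$$f_j=j+4(w-|j|)_+ .$$

It has three properties.

- **(F1)** $|f_j-f_{j-1}|\le5$ for all $j$.
- **(F2)** If $|i|\ge9w$, then $|f_{i+j}-f_i-j|\le|j|/2$ for all $j$. Indeed, the bump has height $4w$ and is reached only when $|j|>8w$.
- **(F3)** $f_0=4w$, while $f_j\le3w$ on $H=[-r,-w]\cup[w,3w]$, and $|H|=r+w+2$.

**Proposition 3 (Nearly monotone paths).** *If $J\equiv0$, then for all $s,x\ge0$,*

$$\mathbb P(M\le s,\ |R_0|>x)\ge(c\delta(s))^re^{-Cx^2/v}.$$

*Proof.* Write $\delta=\delta(s)$. By its definition,

$$\sigma+\omega/r-\omega\delta\ge-s.\tag{2}$$

Given numbers $g_j,a_j$ and widths $b_j\in(0,1]$, consider the event

$$W_j-W_{-2r}+g_{-2r}\in[g_j,g_j+1],\qquad\xi_j\in[a_j,a_j+b_j]\qquad(|j|\le2r).$$

Successive conditioning and the Gaussian density formula show that its probability is at least

$$c^r\Big(\prod_jb_j\Big)\exp\Big(-C\sum_j(g_j-g_{j-1})^2-C\sum_ja_j^2\Big).\tag{3}$$

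Residuals are unchanged by adding a constant to $X$. On this event we may therefore assume $X_j\in\sigma[g_j,g_j+1]+\omega[a_j,a_j+b_j]$.

We will also use the following observation. If the $r$ values before $i$ are at most $X_i+s$ and the $r$ values after it are at least $X_i-s$, then $|R_i|\le s$.

**Case 1: $r<40$ or $\omega^2\ge r\sigma^2$.** Here $v\le40(\sigma+\omega)^2$. Put $y=x/(\sigma+\omega)$ and choose:

| | $j<-r$ | $-r\le j\le-1$ | $j=0$ | $j=1$ | $2\le j\le r$ | $j>r$ |
|---|---|---|---|---|---|---|
| $g_j$ | $2j$ | $2j$ | $2+y$ | $0$ | $2$ | $-2$ |
| $a_j$ | $-4$ | $-2+j/r$ | $2+y$ | $0$ | $2$ | $-2$ |
| $b_j$ | $1$ | $\delta$ | $1$ | $1$ | $1$ | $1$ |

For $-r\le i<j\le-1$, inequality (2) gives $X_j-X_i\ge-s$. All values before this block lie below it, and all values on $[0,r]$ lie above it. Hence $|R_i|\le s$ on $[-r,-1]$.

In $\mathcal N(1)$, exactly the $r$ indices $0,2,\dots,r$ carry values above $X_1$. So $R_1=0$, and therefore $M\le s$. The same indices carry the values above $X_1$ in $\mathcal N(0)$. So $B_0=X_1$ and

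$$R_0\ge(\sigma+\omega)(1+y)>x.$$

The sums in (3) are at most $C(r+y^2)\le C(r+x^2/v)$, which proves this case.

**Case 2: $r\ge40$ and $\omega^2<r\sigma^2$.** The set $F=[-r,-9w]\cup[9w,18w-1]$ lies in $\mathcal N(0)$ and has $r+1$ elements. Its two blocks and their complement divide $[-2r,2r]$ into five consecutive intervals. Number them $0,\dots,4$, and let $n(j)$ be the number of the interval containing $j$. Choose

$$g_j=\mu f_j,\qquad\mu=4+\frac{x+7\omega}{\sigma w},\qquad a_j=\frac jr+n(j),$$

with $b_j=\delta$ on $F$ and $b_j=1$ elsewhere.

Suppose $i<j$ and at least one of them is in $F$. By (F2), $g_j-g_i\ge2$. Also $\xi_j-\xi_i\ge1/r-\delta$, whether or not they lie in the same interval. So (2) gives $X_j-X_i\ge-s$, and hence $M\le s$.

By (F3), $B_0\le\sigma(3\mu w+1)+7\omega$, while $X_0\ge4\sigma\mu w$. Thus $R_0>x$.

By (F1), the sums in (3) are at most $Cr\mu^2\le C(r+x^2/v)$. Finally, $\delta\ge1/r$ gives $\delta^{r+1}\ge(\delta/2)^r$. □

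**Proposition 4 (A weak trend shrinks the scale).** *Let $J\equiv0$, $r\ge40$ and $\omega^2<r\sigma^2$. For $s>0$ with $s\ge100\omega$, and for $x\ge0$,*

$$\mathbb P(M\le2s,\ |R_0|>x)\ge\exp\Big(-C\Big(1+\frac{r\sigma^2}{s^2}+\frac{x^2}v\Big)\Big).$$

*Proof.* Put $\gamma=10^{-4}$ and

$$\nu=\frac{\sigma^2}{\gamma s}+\frac{x+81\sqrt v}{w}.$$

We first show that the event has probability at least $1/2$ for the shifted sequence $X=Y+\nu f$.

**Step 1: Most residuals are small.** Fix $i$ with $9w\le|i|\le r$. Put $m=\nu f_i+\sigma W_i$ and $\ell=\min\{r,s/(3\nu)\}$. The Gaussian variable $X_{i+j}-m$ has variance at most

$$\sigma^2|j|+\omega^2\le\gamma s(s+\nu|j|).$$

By (F2), its mean lies between $\nu j/2$ and $3\nu j/2$. Define

$$U=\#\{1\le j\le r:X_{i-j}>m+s\},\qquad V=\#\{1\le j\le\ell:X_{i+j}>m+s\}.$$

Markov's inequality for fourth moments gives

$$\mathbb EU\le\sum_{j=1}^r\frac{48\gamma^2s^2}{(s+\nu j)^2}\le48\gamma^2\min\{r,s/\nu\}\le144\gamma^2\ell.$$

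For $1\le j\le\ell$ the mean is at most $s/2$, so Chebyshev's inequality gives $\mathbb EV\le6\gamma\ell$. Thus $U+V\le\lfloor\ell\rfloor$ except with probability $150\gamma$. In that case, at most $U+V+r-\lfloor\ell\rfloor\le r$ neighbors of $i$ have values above $m+s$.

The symmetric argument applies below $m-s$, and $\mathbb P(|X_i-m|>s)\le\gamma$. Hence $\mathbb P(|R_i|>2s)\le301\gamma$.

There are between $3r/2$ and $2r$ such indices $i$. If $M>2s$, at least $r/2$ of them have $|R_i|>2s$. So $\mathbb P(M>2s)\le1204\gamma<1/4$.

**Step 2: The central residual is large.** The expected number of $j\in H$ with $Y_j>40\sqrt v$ is at most $r/800\le w/10$. With probability at least $3/4$, there are at most $w$ such indices and also $Y_0\ge-40\sqrt v$. Then (F3) gives

$$R_0\ge\nu w-80\sqrt v>x.$$

**Step 3: Removing the shift.** Up to an additive constant, adding $\nu f$ on $[-2r,2r]$ shifts each $\eta_j$ by $\nu(f_j-f_{j-1})/\sigma$. By (F1), the likelihood ratio has second moment at most $\exp(100r\nu^2/(\lambda\sigma^2))$ under the unshifted law. By Cauchy–Schwarz, the unshifted probability is at least

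$$\tfrac14\exp\big(-100r\nu^2/(\lambda\sigma^2)\big).$$

Substitute $\nu$, and use $w\ge r/80$ and $v\le2r\sigma^2$. □

*Proof of the lower bounds in Theorem 2.* Apply Proposition 3 with $(s,x)=(s_*,\kappa\sqrt{rv})$ and with $(s,x)=(0,0)$. □

*Proof of the lower bound in Theorem 1.* Put $y=\theta t^2/r$.

First suppose that $r<40$, $\tau\ge r$ or $\theta\tau^2\ge r$. Then $\Phi\ge cr$. We claim that $1/\delta(s_*)\le(1+y)^2$, and may assume $\delta(s_*)<1$. If $\tau\le r$, then $1/\delta(s_*)\le\omega/s_*=\sqrt y$. If $\tau>r$, then $y=\theta r\ge\frac12\min\{q,r\}$, and

$$1/\delta(s_*)\le\min\{\sqrt q,r\}\le1+2y.$$

This proves the claim. Proposition 3 with $s=s_*$ and $x=\tau(\kappa s_*+\varepsilon)$ now gives $p\ge e^{-C\Phi}$.

In all other cases, $r\ge40$, $t=\tau$ and $y<1$. Hence

$$\Phi\asymp\tau+\theta\tau^2+\tau^2\varepsilon^2/v.$$

If $\omega^2\ge r\sigma^2$, intersect the event of Lemma 3 with the independent event

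$$\omega\xi_0>20\sqrt v+\tau(40\kappa\sqrt v+\varepsilon).$$

The intersection forces a flag. Since $\theta\ge1/2$, its probability is at least $e^{-C\Phi}$.

If $\omega^2<r\sigma^2$, apply Proposition 4 with $s=100\omega+\sigma\sqrt{r/\tau}$ and $x=\tau(2\kappa s+\varepsilon)$. Then $r\sigma^2/s^2\le\tau$ and $x^2/v\le C\Phi$, as required. □

### A.5 Proofs of the corollaries

*Proof of Corollary 1.* Monotonicity of $J$ on $\mathcal N(0)$ gives $R_0^J=0$. Combine Theorem 3 with $p\ge e^{-C\Phi}$. □

For the last two proofs, note from Theorem 1 that $p\le\alpha$ requires $\Phi\ge cL$ and is guaranteed by $\Phi\ge CL$.

*Proof of Corollary 2.* For a given $r$,

$$\max_\tau\Phi=r+r\log(1+\theta r)\asymp r\log(2+\min\{q,r\}).$$

For $r<\sqrt L$ this is $o(L)$ as $L\to\infty$. For $\sqrt L\le r\le L^2$ it has order $r\log(2+\min\{q,L\})$. The claimed radius lies in the latter range for large $L$, which gives both bounds. □

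*Proof of Corollary 3.* By Lemma 3 and Chebyshev's inequality for $\xi_0$, with probability at least $0.95$ under the spike model,

$$|R_0-a|\le40\sqrt v,\qquad M\le40\sqrt v.\tag{4}$$

(i) Take $r=\lceil CL\rceil$ and $\tau=\sqrt{rv}/u\in[\sqrt r,r]$. If $\omega\ge\sigma$, then $\theta\tau^2/r=\omega^2/u^2\ge1/2$. Otherwise $\tau\ge r/\sqrt2$. In both cases $\Phi\ge cr$, so $p\le\alpha$ for large $C$. On the event (4), a spike is flagged once $|a|>40(1+\kappa\tau)\sqrt v$. Finally, $\tau\sqrt v=\sqrt r\,v/u\asymp a_*$.

(ii) Suppose $p\le\alpha$. Since $\Phi\le2\tau^2$ and $\Phi\le r+r\log(1+r)$, both $\tau$ and $r$ exceed any prescribed constant when $\alpha$ is small enough.

Apply Proposition 1 with $k\le2$ and $h=\lceil r/C_1\rceil$, where $C_1$ is a large constant. It gives $M>c\sqrt v$ with probability at least $0.95$. Together with (4), this shows that a spike with $|a|\le c'\tau\sqrt v$ is flagged with probability at most $0.1$, for a small constant $c'$. It remains to prove $\tau\sqrt v\ge ca_*$.

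From $\Phi\le2\tau^2$ we get $\tau^2v\ge cL\omega^2\ge cL\omega^4/u^2$. Moreover, one of the first two summands of $\Phi$ is at least $cL$. If $t\ge cL$, then

$$\tau^2v\ge t^3\sigma^2\ge cL^3\sigma^4/u^2.$$

Otherwise $\omega>0$, and the inequality $\log(1+y)\le3y^{1/3}$ gives $\theta\tau^2r^2\ge cL^3$. Then

$$\tau^2v=\frac{\theta\tau^2v^2}{\omega^2}\ge\frac{\theta\tau^2r^2\sigma^4}{\omega^2}\ge\frac{cL^3\sigma^4}{u^2}.$$

In either case, $\tau^2v\ge cL(\omega^4+L^2\sigma^4)/u^2\ge ca_*^2$. □
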